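\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\tII}{\mathrm{II}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{How Far Can Averaging Go? Minimax Rates for the\\
Averaged Memory of Many Gaussian Fractional Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long memory in asset markets and recurrent networks has been tested through the average of the memory parameters of $l$ series. The nominal variance of this statistic falls like $1/l$, however dependent the series are. We determine how far the gain extends. We consider Gaussian fractional series of length $T$, with possibly unequal memory parameters, whose short-memory spectral matrix has relative smoothness $\beta\in(1/2,2]$ at frequency zero. One series gives the classical rate $T^{-\alpha}$, where $\alpha=\beta/(2\beta+1)$. For series started at time zero with an arbitrary positive definite long-run covariance, we show that the minimax rate is $(T\min\{l,T\})^{-\alpha}$, up to a factor $\log^4T$. Thus averaging can essentially square the univariate rate, and no number of series can do more. For stationary series whose long-run covariance has condition number at most $\kappa$, with $\kappa$ polynomially bounded in $T$, the rate is $(T\min\{l,T+l/\kappa\})^{-\alpha}+T^{-\beta}$, up to the same factor. The logarithmic gap is absent outside the range $T/\mathrm{polylog}(T)<l<\kappa T$. The lower bound comes from a model with many weak factors. The upper bound comes from an estimator that remains valid when the dimension far exceeds the bandwidth.
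\end{abstract}

\section{Introduction} \label{sec:intro}
A market consists of many assets, and a recurrent network has many hidden units. To decide whether such a system has long-term memory, one needs a summary of the memory parameters $d_1,\dots,d_l$ of its coordinates. \citet{zz2021}, following \citet{gth2019}, use the \textit{averaged memory}
\[
\bar d=(d_1+\dots+d_l)/l .
\]
Both their test of market efficiency and their test of the memorability of learning models are tests about $\bar d$.

This choice has a remarkable feature. For fixed $l$ and bandwidth $m$, the limiting covariance in \citet[Theorem 2]{zz2021}, as in \citet{shimotsu2007}, is $\Sigma^{-1}/m$, where
\[
\Sigma=\frac{4+\pi^2}{2}\,G\odot G^{-1}+\frac{4-\pi^2}{2}\,I ,
\]
$G$ is the long-run covariance, and $\odot$ is the Hadamard product. Every row of $G\odot G^{-1}$ sums to one. The nominal variance of the averaged statistic is therefore $1/(4ml)$ for \emph{every} $G$: strongly correlated series count as much as independent ones. Balancing this variance against a bias $(m/T)^\beta$ suggests the error
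\begin{equation} \label{eq:nominal}
(Tl)^{-\alpha},\qquad \alpha=\frac{\beta}{2\beta+1},
\end{equation}
as if one had a single series of length $Tl$. Fixed-dimensional theory cannot tell whether any estimator achieves this when $l$ is large. The two obvious candidates run into difficulty. Averages of univariate estimators gain nothing in the worst case, and the multivariate local Whittle objective is degenerate at the required bandwidth once $l\gg T^{\beta/(\beta+1)}$.

In this paper, we answer the question for Gaussian series whose short-memory spectral matrix lies within a factor $\exp(\pm K|\lambda|^\beta)$ of $G$, where $1/2<\beta\le2$. The main results are as follows.
\begin{itemize}
\item \textbf{The gain stops at $l\approx T$.} If the condition number of $G$ may be as large as $\kappa$, no estimator beats Eq.~\eqref{eq:nominal} with $l$ replaced by $l_\star=\min\{l,T+l/\kappa\}$. For unrestricted $G$, the error is at least of order $T^{-2\alpha}$, whatever the number of series.
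\item \textbf{The gain is real almost up to that point.} The rate in Eq.~\eqref{eq:nominal} is attained for all $l\le T/(\log T)^{8+4/\beta}$, with unequal $d_i$ and no sparsity or factor structure. For series started at time zero, $G$ may be any positive definite matrix. For stationary series, we require $\kappa$ to be polynomially bounded in $T$.
\item \textbf{The gain resumes at $l\approx\kappa T$.} For stationary series with $l\ge\kappa T$, the minimax rate is exactly $(Tl/\kappa)^{-\alpha}+T^{-\beta}$.
\end{itemize}
For $\beta=2$, the error thus falls from $T^{-2/5}$ to a plateau at $T^{-4/5}$, up to a factor $\log^4T$.

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:method} describes the model and the estimators. Section~\ref{sec:TA} states the theorems, Section~\ref{sec:app} applies them, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

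\section{Related Work} \label{sec:rw}
\noindent\textbf{About optimal rates for one series.} \citet{grs1997} proved that $T^{-\alpha}$ is the minimax rate for the memory parameter of one Gaussian series, and \citet{soulier2010} treated more general second-order behavior. Our temporal hypotheses are of their type: two spectra that differ only near the origin. The new ingredient in our lower bound is the prior on the cross-sectional covariance.

\medskip
\noindent\textbf{About multivariate memory estimation.} The local Whittle theory of \citet{robinson1995} was extended to fixed $l$ by \citet{lobato1999} and \citet{shimotsu2007}. Wavelet variants appear in \citet{ag2016} and \citet{zz2021}. \citet{gth2019} proposed summing the memory parameters precisely because $l$ may be comparable to $m$, and examined that regime by simulation. \citet{bdp2023} developed high-dimensional theory for sparse $G$ or $G^{-1}$, estimating each $d_i$ from its own series. Panel methods pool series under parametric short-run dynamics, with independent units or a fixed number of factors \citep{rv2015,ev2017}. We know of no earlier minimax theory for $\bar d$ in growing dimension.

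\medskip
\noindent\textbf{About unknown cross-sectional dependence.} \citet{efron2009} observed that correlation along one side of a data matrix reduces the effective sample size for inference about the other side. \citet{hoff2016} proved that fully invariant tests of row covariance are trivial unless the rows sufficiently outnumber the columns. These are the closest precedents for our plateau. Our bound applies to all procedures and quantifies the role of the condition number.

\medskip
\noindent\textbf{About the tools.} We use wavelet estimators of scaling exponents \citep{av1998,ssb2004}, and sample splitting with a debiasing step \citep{jm2014,ccd2018}. Our treatment of ill-conditioned $G$ adapts the rescaling argument of \citet{zalcman1975} and \citet{brody1978} from complex analysis.

\section{Our Method} \label{sec:method}
We first fix notation. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Frobenius, and trace norms, $\langle H,H'\rangle=\tr(H^\top H')$, and $\preceq$ is the Loewner order. The matrix $\sigma(H)$ is obtained by replacing each singular value $h$ of $H$ with $\min\{h,2\}$. The map $\sigma$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. On the unit circle we write $z=\e^{\mathrm{i}\lambda}$ and use the measure $\dif\lambda/2\pi$. Throughout,
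\[
L=\log T,\qquad \eta=L^{-3},\qquad l_0=\lfloor TL^{-8-4/\beta}\rfloor .
\]

\subsection{Fractionally Integrated Series}
Let $\{\beps_t\}_{t\in\mathbb Z}$ be a centered stationary Gaussian source process in $\mathbb R^l$. Its spectral density $f$ is normalized so that white noise with covariance $G$ has $f\equiv G$. With $\mathfrak B$ the backward shift, we observe, for $1\le i\le l$ and $1\le t\le T$, either
\[
X_{it}=(1-\mathfrak B)^{-d_i}\epsilon_{it}\quad\text{(type I)}
\qquad\text{or}\qquad
X_{it}=(1-\mathfrak B)^{-d_i}\big(\epsilon_{it}\mathbf 1_{\{t\ge1\}}\big)\quad\text{(type II)}.
\]
These are the two standard conventions \citep{mr1999}. Type I is stationary, and type II is started at time zero.

\begin{assumption} \label{ass:1}
Fix $\beta\in(1/2,2]$, $K>0$, and $d_*\in(0,1/2)$. We have $\max_i|d_i|\le d_*$, and there is a real positive definite $G$, with condition number at most $\kappa\in[1,\infty]$, such that
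\[
\e^{-K|\lambda|^\beta}G\preceq f(\lambda)\preceq\e^{K|\lambda|^\beta}G\qquad\text{for } |\lambda|\le\pi .
\]
\end{assumption}
This is a matrix form of the usual smoothness condition at the origin, measured relative to $G$. It holds for every full-rank linear mixture of independent scalar processes that satisfy it, with $\kappa$ determined by the loadings. The value $\kappa=\infty$ means that $G$ is unrestricted. The quantities $\bd=(d_1,\dots,d_l)$, $G$, and $f$ are all unknown.

\subsection{Wavelet Statistics}
Fix $\gamma\ge0$, which will bound $\log\kappa/\log T$ for type I, and an integer $N\ge(23+\gamma)(2\beta+1)/(2\beta-1)$. For an integer scale $a$, put
\[
q=(N+4)a,\qquad m=\lfloor T/(6q)\rfloor,\qquad \phi(z)\propto\frac{(1-z^a)^{N+4}}{(1-z)^4},
\]
where the polynomial $\phi$ has unit $L^2$ norm. Define $c_j(\zeta)$ and $\varsigma$ by
\[
(1-z)^\zeta\phi(z)=\sum_{j\ge0}c_j(\zeta)z^j,\qquad \varsigma=(-1)^{N+1}\int_0^1x^3\phi(x)^2\dif x .
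\]
\textit{Block} $r\in\{1,2,3\}$ consists of the times $t_k=\lfloor rT/3\rfloor-(m-k)q$ for $0\le k\le m$. For a candidate $\bd'$, define $w_k(\bd')\in\mathbb R^l$ and two $l\times l$ matrices by
\begin{gather*}
w_{k,i}(\bd')=\sum_{j=0}^{t_k-1}c_j(d'_i)X_{i,t_k-j},\\
S(\bd')=\frac1m\sum_{k=1}^mw_k(\bd')w_k(\bd')^\top,\qquad
M(\bd')=\frac1{\varsigma m}\sum_{k=1}^mw_k(\bd')w_{k-1}(\bd')^\top .
\end{gather*}
Near the truth, $S(\bd')$ estimates $G$, and $M(\bd')$ estimates $\diag(\bd'-\bd)G$.

\subsection{Estimation of the Averaged Memory} \label{subsec:alg}
Suppose first that $l\le l_0$. Set
\[
a_1=\lceil L^{4/\beta}\rceil,\qquad a_2=\lceil T^{1/(2\beta+1)}\rceil,\qquad a_3=\lceil(Tl)^{1/(2\beta+1)}\rceil ,
\]
and define the tolerance $\nu(H)=\omega\|H\|_F+\omega^2\|H\|$, where $\omega=L\sqrt l\,T^{-\alpha}$. Write $S_r,M_r$ for the statistics of block $r$ at scale $a_r$.
\begin{itemize}
\item \textbf{Step 1 (pilot).} Let $d^{(0)}_i=\frac12\log_2(S'_{ii}/S_1(\boldsymbol0)_{ii})$, where $S'$ is $S(\boldsymbol0)$ for block 1 at scale $2a_1$.

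\item \textbf{Step 2 (whitening).} Find $\bd^{(1)}$ with $\|\bd^{(1)}-\bd^{(0)}\|_\infty\le\eta/3$ and
\[
|x^\top M_1(\bd^{(1)})\bar x|\le\tfrac12\eta\;x^\top S_1(\bd^{(1)})\bar x\qquad\text{for all }x\in\mathbb C^l .
\]
Put $\widetilde G=S_1(\bd^{(1)})$, $\widetilde S_r=\widetilde G^{-1/2}S_r\widetilde G^{-1/2}$, $\widetilde M_r=\widetilde G^{-1/2}M_r\widetilde G^{-1/2}$, and
\[
A_{\bh}=\widetilde G^{-1/2}\diag(\bh)\widetilde G^{1/2},\qquad \mathcal A=\{A_{\bh}:\bh\in\mathbb R^l\}.
\]

\item \textbf{Step 3 (refinement).} Find $\bd^{(2)}$ with $\|A_{\bd^{(2)}-\bd^{(1)}}\|\le3\eta$ and
\[
|\langle H,\widetilde M_2(\bd^{(2)})\rangle|\le\nu(H)\qquad\text{for all }H\in\mathcal A .
\]

\item \textbf{Step 4 (weights).} Find $H'\in\mathcal A$ with $\|H'\|_F\le2l$ such that $R=\sigma(H')$ satisfies
\[
|\langle H,R\widetilde S_2(\bd^{(2)})-I\rangle|\le L^2\nu(H)\qquad\text{for all }H\in\mathcal A .
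\]

\item \textbf{Step 5 (correction).} Output the following value, clipped to $[-1/2,1/2]$:
\[
\widehat d=\frac1l\Big(\sum_{i=1}^ld_i^{(2)}-\langle R,\widetilde M_3(\bd^{(2)})\rangle\Big).
\]
\end{itemize}
Each feasible set is compact, and we select its lexicographically smallest point. If a set is empty or $\widetilde G$ is singular, we output $0$. For $l>l_0$, we split the coordinates into $\lceil l/l_0\rceil$ groups of nearly equal size and average the group estimates, weighted by size.

For very large $l$ we use a simpler estimator. Let $\ell(a)$ be the average of $\log_2|w_{k,i}(\boldsymbol0)|$ over $1\le k\le m$ and $1\le i\le l$, for block 3 at scale $a$. Put
\begin{equation} \label{eq:log}
\widehat d_{\log}=\ell(2a)-\ell(a),\qquad a=\min\Big\{\big\lceil(Tl/\kappa)^{1/(2\beta+1)}\big\rceil,\ \Big\lfloor\frac{T}{12(N+4)}\Big\rfloor\Big\}.
\end{equation}

\section{Theoretical Analysis} \label{sec:TA}
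The risk of an estimator is the supremum of its mean absolute error for $\bar d$ over all processes that satisfy Assumption~\ref{ass:1}. Let $\mathcal R_{\tI}$ be the minimax risk for type I with a given $\kappa$, and $\mathcal R_{\tII}$ the minimax risk for type II with $\kappa=\infty$. Define
\[
l_\star=\min\{l,\,T+l/\kappa\},\qquad r_{\tI}=(Tl_\star)^{-\alpha}+T^{-\beta},\qquad r_{\tII}=(T\min\{l,T\})^{-\alpha}.
\]
All statements are for $T\ge T_0$. The threshold $T_0$, the constants $c,C$, and the constants implicit in $\lesssim$, $\asymp$, and $\mathcal O$ depend only on $(\beta,K,d_*,\gamma)$. In particular, they do not depend on $l$, $\kappa$, or $G$.

\subsection{Lower Bound}
\begin{theorem} \label{thm:lower}
For all $l\ge1$ and $\kappa\in[1,\infty]$, we have $\mathcal R_{\tI}\gtrsim r_{\tI}$ and $\mathcal R_{\tII}\gtrsim r_{\tII}$. More precisely, let $r$ be the rate for the type considered. There are two priors on the processes in Assumption~\ref{ass:1}, one with $\bd=\boldsymbol0$ and one with $d_1=\dots=d_l=\delta\ge cr$, under which the laws of the data are within total variation distance $1/4$.
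\end{theorem}
When $l\gg T$, the least favorable source has about $l_\star$ factors with random loadings, which together explain at least half of the variance. Only the $T\times T$ Gram matrix of the data is then informative. The sampling noise of the factors masks the information that the other directions contribute to this matrix. The construction needs no extreme collinearity, since a condition number of $l/T$ already reduces $l$ series to about $T$. Appendix~\ref{app:lower} gives the proof.

\subsection{Upper Bounds}
\begin{theorem} \label{thm:upper}
Let Assumption~\ref{ass:1} hold, either for type II with any $\kappa\in[1,\infty]$, or for type I with $\kappa\le T^\gamma$. For every $l\ge1$, the estimator in Subsection~\ref{subsec:alg} satisfies
\[
\E|\widehat d-\bar d|\lesssim(T\min\{l,l_0\})^{-\alpha}\asymp(Tl)^{-\alpha}+T^{-2\alpha}\log^4T .
\]
\end{theorem}
The proof, in Appendix~\ref{app:upper}, must overcome two obstacles. First, whitening can magnify an error $\bh$ in the memory parameters without bound, so coordinatewise accuracy is not enough. We show that if $G^{-1/2}\diag(\bh)G^{1/2}$ is large, then some linear combination of the residual series has a small but detectable memory. Step 2 excludes this possibility.

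Second, Steps 3--5 may have far fewer wavelet coefficients than dimensions, so they cannot estimate $G^{-1}$. However, the weight $R$ needs to act like an inverse only against the $l$-dimensional space $\mathcal A$. A fixed-point argument finds such a weight, with bounded operator norm, in a family with only $l$ parameters. The error left after Step 5 is then a product of two errors of univariate size. Up to logarithms it is $T^{-2\alpha}$, the level at which Theorem~\ref{thm:lower} forbids further progress.

\begin{theorem} \label{thm:log}
Let Assumption~\ref{ass:1} hold for type I, with any finite $\kappa$ and $l\ge\kappa$. Then
\[
\E|\widehat d_{\log}-\bar d|\lesssim(Tl/\kappa)^{-\alpha}+T^{-\beta}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:log}. Table~\ref{tab:rates} combines the three theorems.

\begin{table}[ht]
\centering
\caption{Order of the minimax risk under Assumption~\ref{ass:1}, for type I with $\kappa\le T^\gamma$. The first two rows also hold for type II with $\kappa=\infty$, where they cover every $l$.}
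\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
Number of series & Minimax risk \\
\midrule
$1\le l\le l_0$ & $(Tl)^{-\alpha}$ \\
$l_0<l<\kappa T$ & between $T^{-2\alpha}$ and $T^{-2\alpha}\log^4T$ \\
$\kappa T\le l\le\kappa T^{2\beta}$ & $(Tl/\kappa)^{-\alpha}$ \\
$l\ge\kappa T^{2\beta}$ & $T^{-\beta}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Applications} \label{sec:app}
\subsection{Resolution of the Averaged Memory Test}
\citet{zz2021} test $\bar d=0$ against $\bar d>0$ at level $0.05$. Our results locate the smallest alternative that any such test can detect.
\begin{corollary}
Consider Assumption~\ref{ass:1} for type I with $\kappa\le T^\gamma$, or for type II with $\kappa=\infty$, and let $r$ be the corresponding rate. Every test with level $0.05$ over the null class has power at most $0.3$ against some process with $\bar d\ge cr$. Some test with level $0.05$ has power at least $0.95$ whenever $\bar d\ge Cr\log^4T$. The factor $\log^4T$ can be dropped if $l\le l_0$ or $l\ge\kappa T$.
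\end{corollary}
\begin{proof}
The first claim follows from the total variation bound in Theorem~\ref{thm:lower}. For the others, reject when the estimator of Theorem~\ref{thm:upper} or~\ref{thm:log} exceeds $20$ times its risk bound, and apply Markov's inequality.
\end{proof}

\subsection{Limits of the Standard Estimators}
\begin{corollary}
Under Assumption~\ref{ass:1} with $\kappa=\infty$, every estimator of the form $l^{-1}\sum_i\psi_i(X_{i1},\dots,X_{iT})$ has risk $\gtrsim T^{-\alpha}$, for every $l$ and both types.
\end{corollary}
\begin{proof}
Let $Y,Y_1,\dots,Y_l$ be independent copies of an admissible scalar series. Then $X_i=\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,Y_i$ is admissible, and its marginal laws do not depend on $\varepsilon$. By Lusin's theorem, the estimator tends in probability to $l^{-1}\sum_i\psi_i(Y)$ as $\varepsilon\to0$. Apply Fatou's lemma and Theorem~\ref{thm:lower} with $l=1$.
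\end{proof}
The multivariate local Whittle estimator meets a different obstacle. Its objective contains the log-determinant of a matrix of rank at most $2m$, so it requires $m\ge l/2$. The bandwidth behind Eq.~\eqref{eq:nominal} is $m\asymp(T^{2\beta}/l)^{1/(2\beta+1)}$, which violates this requirement once $l\gg T^{\beta/(\beta+1)}$. Theorem~\ref{thm:upper} shows that this threshold belongs to the method and not to the problem.

\section{Conclusions, Discussions, and Prospects} \label{sec:concl}
Under Assumption~\ref{ass:1}, a collection of $l$ dependent series is worth at most about $\min\{l,T+l/\kappa\}$ independent ones for learning the averaged memory. In the settings of Table~\ref{tab:rates}, the resulting lower bound is attained up to a constant, except on the plateau, where a factor $\log^4T$ remains.

The lower bound automatically holds for larger, non-Gaussian classes, but our upper bounds use Gaussianity and a known $\beta$. The estimator $\widehat d_{\log}$ also uses $\kappa$. The five-step estimator is designed to establish the rate, and we claim neither fast computation nor good constants for it. It remains open whether the logarithms can be removed, and whether Theorem~\ref{thm:upper} holds for stationary series with unrestricted $G$.

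\appendix
\section{Technical Lemmas} \label{app:TL}
The first lemma combines the Hanson--Wright inequality \citep{rv2013} with a Gaussian tail bound for the cross term.
\begin{lemma} \label{lem:hw}
Let $\xi$ be a centered Gaussian vector whose covariance has norm $\lesssim1$. For a fixed matrix $Q$, a fixed vector $\mu$, and $u\ge1$, with probability at least $1-4\e^{-u}$,
\[
\big|(\mu+\xi)^\top Q(\mu+\xi)-\E\,\xi^\top Q\xi\big|\lesssim\|Q\|_F\sqrt u+\|Q\|(u+\|\mu\|^2).
\]
\end{lemma}

\begin{lemma}[Rescaling] \label{lem:rescale}
Let $E$ be a square matrix with spectral radius less than $\eta$ and $\|E\|>\e\eta$. There is a complex unit vector $y$ with $|y^*Ey|=\eta$ and $\|E^ny\|\le(\e\eta)^n$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Consider $\e^{-\eta|s|}\|\e^{sE}y\|$ over $s\in\mathbb C$ and unit vectors $y$. It tends to zero uniformly as $|s|\to\infty$, so it has a maximizer $(s_0,y_0)$. The maximum exceeds $1$, since otherwise Cauchy's estimate on $|s|=1/\eta$ would give $\|E\|\le\e\eta$. Hence $s_0\ne0$. For $y=\e^{s_0E}y_0/\|\e^{s_0E}y_0\|$, we get
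\[
\|\e^{sE}y\|\le\e^{\eta(|s_0+s|-|s_0|)}\le\e^{\eta|s|}.
\]
The first inequality is an equality at $s=0$, where both sides are real-differentiable. Their gradients therefore agree, which gives $|y^*Ey|=\eta$. Cauchy's estimate on $|s|=n/\eta$ gives $\|E^ny\|\le n!\,(\e\eta/n)^n\le(\e\eta)^n$.
\end{proof}

\begin{lemma}[Bounded weights] \label{lem:weights}
Let $\mathcal A$ be a linear space of real $l\times l$ matrices, and let $\|\Omega-I\|\le1/8$. There is $H'\in\mathcal A$ with $\|H'\|_F\le2l$ such that $\sigma(H')\Omega-I$ is orthogonal to $\mathcal A$.
\end{lemma}
\begin{proof}
Let $\Psi(H)$ be the orthogonal projection of $\sigma(H)\Omega-I$ onto $\mathcal A$. We have $\|\sigma(H)(\Omega-I)-I\|\le5/4$ and $h\min\{h,2\}\ge2h-1$. So, for $H\in\mathcal A$ with singular values $h_j$,
\[
\langle\Psi(H),H\rangle\ge\sum_jh_j\min\{h_j,2\}-\tfrac54\|H\|_1\ge\tfrac34\|H\|_1-l .
\]
This is positive on the sphere $\|H\|_F=2l$. By Brouwer's theorem, the continuous map $\Psi$ vanishes somewhere in the ball.
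\end{proof}

\begin{lemma}[Filters] \label{lem:filter}
The following hold for all sufficiently large scales $a$.
\begin{itemize}
\item[i)] For $-1\le p\le3$ and every real vector $x$, $\big\||1-z|^p\phi(z)\sum_kx_kz^{kq}\big\|_{L^2}\lesssim a^{-p}\|x\|$.
\item[ii)] If $a\le2T^{2/(2\beta+1)}$, then $\sum_{j\ge T/7}\sup_{\zeta\in\mathbb C,\,|\zeta|\le2}|c_j(\zeta)|\le T^{-20-\gamma}$.
\item[iii)] In $L^2$, we have $\langle\phi,z^q\phi\rangle=\langle\phi,z^q\phi\log(1-z)\rangle=0$ and $\langle\phi\log(1-z),z^q\phi\rangle=\varsigma$. Moreover, $|\varsigma|\gtrsim1$.
\end{itemize}
\end{lemma}
\begin{proof}
For $-1\le p\le3$, the substitution $x=a\lambda$ gives
\begin{equation} \label{eq:scale}
\int_{-\pi}^\pi|1-z^a|^{2N+8}|1-z|^{2p-8}\dif\lambda\asymp a^{7-2p}.
\end{equation}
In particular, the normalizing factor of $\phi$ has order $a^{-7/2}$.

i) For $p=-1$ and $p=3$, the function $(1-z)^p\phi$ is a polynomial of degree less than $q$. Its shifts by multiples of $q$ are orthogonal, so Eq.~\eqref{eq:scale} gives the claim. H\"older's inequality gives the intermediate values of $p$.

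ii) The function $(1-z)^\zeta\phi$ is the product of $(1-z)^{N+\zeta}$ and a polynomial of degree less than $q$ with nonnegative coefficients summing to $\mathcal O(a^{N+1/2})$. The $j$th coefficient of the first factor is $\mathcal O(j^{1-N})$, uniformly in $|\zeta|\le2$. The sum is therefore $\lesssim T^{5/2}(a/T)^N$, and the choice of $N$ gives the claim.

iii) The first two inner products vanish because $\deg\phi<q$. Since $\phi(1/x)=(-1)^Nx^{4-q}\phi(x)$, the third equals
\[
-\sum_{i,j}\frac{c_i(0)c_j(0)}{q+j-i}=-\int_0^1x^{q-1}\phi(x)\phi(1/x)\dif x=\varsigma .
\]
Finally, $\phi(x)^2\asymp a$ when $1/(2a)\le1-x\le1/a$, so $|\varsigma|\gtrsim1$.
\end{proof}

\begin{lemma}[Stationary coefficients] \label{lem:uni}
For type I and $m\ge1$, write $w_{k,i}=w_{k,i}(\boldsymbol0)$. There is a function $\chi\asymp1$, not depending on $a$, such that
\[
\Var w_{k,i}=G_{ii}\,\chi(d_i)\,a^{2d_i}\big(1+\mathcal O(a^{-\beta})\big).
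\]
For large $a$, the correlation matrix of $(w_{k,i})_k$ has norm $\lesssim1$ for each $i$, and that of $(w_{k,i})_{k,i}$ has norm $\lesssim\kappa$.
\end{lemma}
\begin{proof}
Since $t_k\ge q$, we have $w_{k,i}=\phi(\mathfrak B)X_{i,t_k}$. Also,
\[
|1-z|^{-8-2d_i}f_{ii}(\lambda)=G_{ii}|\lambda|^{-8-2d_i}\big(1+\mathcal O(|\lambda|^\beta)\big).
\]
Multiply by $|1-z^a|^{2N+8}$, integrate, and substitute $x=a\lambda$. The result is
\[
G_{ii}\,a^{7+2d_i}\Big(\int_{\mathbb R}|2\sin(x/2)|^{2N+8}|x|^{-8-2d_i}\dif x+\mathcal O(a^{-\beta})\Big).
\]
The normalization of $\phi$ is the same integral with $d_i=0$ and $f_{ii}\equiv1$. This proves the variance formula. By Lemma~\ref{lem:filter}(i) and $f\preceq C\|G\|I$,
\[
\Var\sum_{k,i}x_{k,i}w_{k,i}\lesssim\|G\|\sum_{k,i}a^{2d_i}x_{k,i}^2\lesssim\kappa\sum_{k,i}x_{k,i}^2\Var w_{k,i}.
\]
For a single series, the same computation applies with $\kappa=1$.
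\end{proof}

\section{Full Proofs for Theorem~\ref{thm:lower}} \label{app:lower}
Let $P_{\Gamma,G}$ be the law of the $T\times l$ matrix $\Gamma^{1/2}ZG^{1/2}$, where $Z$ has independent standard normal entries.

\begin{lemma}[Weak factors] \label{lem:mix}
There is a prior on $\{G:I\preceq G\preceq\kappa I\}$ whose mixtures $\overline P_\Gamma=\E_GP_{\Gamma,G}$ satisfy
\[
\mathrm{TV}(\overline P_\Gamma,\overline P_I)\lesssim\sqrt{l_\star}\,\|\Gamma-I\|_F\qquad\text{whenever }\|\Gamma-I\|_F\le1/2 .
\]
\end{lemma}
\begin{proof}
Let $n=\lceil\max\{2T+6,\,l/\kappa\}\rceil$. If $n\ge l$, then $l\lesssim l_\star$. In that case take $G=I$. The Kullback--Leibler divergence is $\lesssim l\|\Gamma-I\|_F^2$, and Pinsker's inequality applies.

Now let $n<l$, so that $n\lesssim l_\star$. Take $G=O\diag(\frac lnI_n,I_{l-n})O^\top$ with $O$ Haar orthogonal. The mixture law of the data matrix $X$ is invariant under right multiplication by orthogonal matrices. Hence the conditional law of $X$ given $XX^\top$ does not depend on $\Gamma$, and it suffices to compare the laws of
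\[
\frac nlXX^\top\overset{\mathrm d}{=}\e^H(W+Q)\e^H,\qquad H=\tfrac12\log\Gamma .
\]
Here $W$ and $(l/n)Q$ are independent standard $T\times T$ Wishart matrices with $n$ and $l-n$ degrees of freedom. Since $T\le l$, we have $\E\|Q\|\lesssim n$.

Condition on $Q$. The density of $Y=W+Q$ on the symmetric matrices is
\[
p(Y)\propto\det(Y-Q)^{(n-T-1)/2}\,\e^{-\tr(Y-Q)/2}\,\mathbf 1_{\{Y\succ Q\}},
\]
which is continuously differentiable. The maps $Y\mapsto\e^{sH}Y\e^{sH}$ form the flow of the vector field $V(Y)=HY+YH$, whose divergence is $(T+1)\tr H$. Let $p_s$ be the image of $p$ under this flow. Then $\partial_sp_s$ is the image of the signed density $-\operatorname{div}(pV)$, so
\[
\|p_1-p_0\|_{L^1}\le\|\operatorname{div}(pV)\|_{L^1}.
\]
With $D=HQ+QH$, direct differentiation gives
\[
\frac{\operatorname{div}(pV)}p=\big[n\tr H-\tr(HW)\big]+\frac12\big[(n-T-1)\tr(DW^{-1})-\tr D\big].
\]
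The first term is centered with variance $2n\|H\|_F^2$. The inverse Wishart moments \citep{vonrosen1988} are
\[
\E W^{-1}=\frac{I}{n-T-1},\qquad
\Var\tr(DW^{-1})=\frac{2(\tr D)^2+2(n-T-1)\|D\|_F^2}{(n-T)(n-T-1)^2(n-T-3)} .
\]
As $(\tr D)^2\le T\|D\|_F^2$ and $n\ge2T+6$, the second term is centered with variance at most $2\|D\|_F^2/n$. Thus
\[
\|p_1-p_0\|_{L^1}\lesssim\big(\sqrt n+\|Q\|/\sqrt n\big)\|H\|_F .
\]
Average over $Q$, whose law does not depend on $\Gamma$, and use $\|H\|_F\le\|\Gamma-I\|_F$.
\end{proof}

\noindent\textbf{The two hypotheses.} For $0<b\le1$ and a small constant $c_0$, put
\[
\delta=c_0b^\beta,\qquad g(\lambda)=\max\{b,|1-z|\}^{2\delta},\qquad f_1=|1-z|^{-2\delta}g=\max\{b/|1-z|,1\}^{2\delta}.
\]
We have $0\le\log(g(\lambda)/g(0))\le(2\delta/\beta)(|\lambda|/b)^\beta\le K|\lambda|^\beta$. Hence both the source $f\equiv G$ with $\bd=\boldsymbol0$ and the source $f=gG$ with all $d_i=\delta$ are admissible. Their data laws are $P_{I,G}$ and $P_{\Gamma,G}$, where $\Gamma$ does not depend on $G$.

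Let $\mathcal T(\varphi)$ be the $T\times T$ Toeplitz matrix with symbol $\varphi$, so that $\|\mathcal T(\varphi)\|_F^2\le T\|\varphi\|_{L^2}^2$. Rescaling $\lambda$ by $b$ gives
\[
\|f_1-1\|_{L^1}\lesssim b\delta,\qquad \|\log f_1\|_{L^2}^2\le\|f_1-1\|_{L^2}^2\lesssim b\delta^2 .
\]

\noindent\textbf{The term $(Tl_\star)^{-\alpha}$.} Choose $b=(Tl_\star)^{-1/(2\beta+1)}$, so that $\delta=c_0(Tl_\star)^{-\alpha}$. For type I, $\Gamma=\mathcal T(f_1)$, and therefore
\begin{equation} \label{eq:frob}
\|\Gamma-I\|_F^2\lesssim Tb\delta^2=c_0^2/l_\star .
\end{equation}
For type II, we have $\kappa=\infty$ and $l_\star\le T$. Here $\Gamma=\e^{\delta U}\mathcal T(g)\e^{\delta U^\top}$, where $U_{ts}=1/(t-s)$ for $t>s$ and $U_{ts}=0$ otherwise. Note that
\[
\|U\|\lesssim L,\qquad \|\log g\|_\infty\lesssim\delta L,\qquad U+U^\top=\mathcal T(-2\log|1-z|).
\]
It follows that $\|\Gamma-I-\mathcal T(\log f_1)\|\lesssim\delta^2L^2$. Since $\beta>1/2$, we have $\delta^2L^4\le b$, so Eq.~\eqref{eq:frob} holds again. For either type and small $c_0$, Lemma~\ref{lem:mix} bounds the total variation distance of the mixtures by $1/4$.

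\medskip
\noindent\textbf{The term $T^{-\beta}$ for type I.} Choose $b=1/T$, and let $f_0$ be the Fourier partial sum of $f_1$ of degree $T-1$. The function $f_1-1$ is even, with Fourier coefficients $\mathcal O(\delta/T)$. Hence $|f_0-1|\lesssim\delta$ and
\[
|f_0(\lambda)-f_0(0)|\lesssim\delta\min\{1,T^2\lambda^2\}\le c_0|\lambda|^\beta .
\]
So the source $f_0I$ with $\bd=\boldsymbol0$ is admissible. Its data have exactly the same law as those of the source $gI$ with all $d_i=c_0T^{-\beta}$.

For type I, take whichever pair of priors has the larger $\delta$. In every case, the sum of the two Bayes risks of any estimator is at least $\delta(1-\mathrm{TV})\ge3\delta/4$. This proves the theorem. \hfill$\square$

\section{Full Proofs for Theorem~\ref{thm:upper}} \label{app:upper}
Every subvector of an admissible process is admissible. By the triangle inequality, it suffices to prove the bound $(Tl)^{-\alpha}$ for $l\le l_0$. Call an event \textit{likely} if it fails with probability $\mathcal O(1/T)$. The output is bounded and $1/T\le(Tl)^{-\alpha}$, so we may discard the complements of finitely many likely events. We treat type II first and transfer the argument to type I at the end.

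\medskip
\noindent\textbf{Comparison of the two types.} Build both types from the same source. For $|d'_i|\le1$, multiplication of the filters gives
\begin{align}
w^{\tII}_{k,i}(\bd')&=\sum_{j<t_k}c_j(d_i'-d_i)\,\epsilon_{i,t_k-j}, \label{eq:exact}\\
w^{\tI}_{k,i}(\bd')-w^{\tII}_{k,i}(\bd')&=\sum_{j\ge t_k}\big\{c_j(d_i'-d_i)\,\epsilon_{i,t_k-j}-c_j(d_i')X^{\tI}_{i,t_k-j}\big\}. \notag
\end{align}
Both $\epsilon_{it}$ and $X^{\tI}_{it}$ have variance $\lesssim G_{ii}$, and $t_k\ge T/7$. By Lemma~\ref{lem:filter}(ii),
\begin{equation} \label{eq:types}
\Big(\E\sup_{|d_i'|\le1}\big|w^{\tI}_{k,i}(\bd')-w^{\tII}_{k,i}(\bd')\big|^2\Big)^{1/2}\lesssim T^{-20-\gamma}\sqrt{G_{ii}} .
\end{equation}

\noindent\textbf{A series expansion.} Fix a block $r$ with its scale $a=a_r$. Let $t_*=\lfloor(r-1)T/3\rfloor$, so that $t_k-t_*\ge T/7$, and let $\mathcal F_r$ be the $\sigma$-field generated by $\{\beps_t:t\le t_*\}$. Define sequences $v_{k,n}\in\ell^2(\mathbb Z)$ by the polynomial identity
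\[
c_{t_k-t}(\zeta)\,\mathbf 1_{\{1\le t\le t_k\}}=\sum_{n=0}^{T-1}\zeta^nv_{k,n}(t).
\]
We claim that, with a hat denoting the Fourier series,
\begin{equation} \label{eq:v}
\Big\|\sum_kx_kv_{k,n}\Big\|\lesssim L^n\|x\|,\qquad
\big\||\lambda|^\beta\widehat v_{k,n}\big\|_{L^2}+\big\|v_{k,n}\mathbf 1_{\{t\le t_*\}}\big\|\lesssim L^na^{-\beta}.
\end{equation}
Indeed, on $|\zeta|=1/L$ we have $|(1-z)^\zeta|\lesssim|1-z|^{\operatorname{Re}\zeta}$ and $a^{1/L}\lesssim1$. Lemma~\ref{lem:filter}(i), with Lemma~\ref{lem:filter}(ii) for the times $t\le t_*$, gives both bounds for $\sum_n\zeta^nv_{k,n}$ without the factor $L^n$. Cauchy's formula then gives Eq.~\eqref{eq:v}.

Put $Z_{k,n}=\sum_tv_{k,n}(t)G^{-1/2}\beps_t$, and let $Z_n$ be the matrix with columns $Z_{0,n},\dots,Z_{m,n}$. Eq.~\eqref{eq:exact} becomes
\begin{equation} \label{eq:expand}
w_k(\bd+\bh)=\sum_n\diag(\bh)^nG^{1/2}Z_{k,n}.
\end{equation}
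The spectral density of $G^{-1/2}\beps_t$ lies between $cI$ and $CI$, and is within $C|\lambda|^\beta$ of $I$. By Eq.~\eqref{eq:v}, the covariance of the entries of $Z_n$ has norm $\lesssim L^{2n}$, and
\begin{equation} \label{eq:cov}
\big\|\E Z_{k,n}Z_{k',n'}^\top-\langle v_{k,n},v_{k',n'}\rangle I\big\|\lesssim L^{n+n'}a^{-\beta}.
\end{equation}
These inner products are $\mathcal O(L^{n+n'})$. By Lemma~\ref{lem:filter}(iii),
\begin{equation} \label{eq:inner}
\|v_{k,0}\|=1,\qquad\langle v_{k,0},v_{k-1,0}\rangle=\langle v_{k,0},v_{k-1,1}\rangle=0,\qquad\langle v_{k,1},v_{k-1,0}\rangle=\varsigma .
\end{equation}

Next let $\mu_n=\E[Z_n\mid\mathcal F_r]$. Consider a unit vector $x$ and a unit-variance combination $\sum_{t\le t_*}y_t^\top G^{-1/2}\beps_t$. Then $\sum_t\|y_t\|^2\lesssim1$, so Eq.~\eqref{eq:v} bounds its covariance with $x^\top Z_{k,n}$ by $CL^na^{-\beta}$. Each column of $\mu_n$ therefore has covariance norm $\lesssim L^{2n}a^{-2\beta}$. The residuals $Z_n-\mu_n$ are jointly Gaussian and independent of $\mathcal F_r$. They have covariance norm $\lesssim L^{2n}$ and also satisfy Eq.~\eqref{eq:cov}. Finally, put
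\[
Z^*=\sum_n(2L)^{-n}\|Z_n\|_F,\qquad\mu^*=\sum_n(2L)^{-n}\|\mu_n\|_F .
\]
Minkowski's inequality and Gaussian moment bounds give, for $p\ge2$,
\begin{equation} \label{eq:star}
\E(Z^*)^2\lesssim lm,\qquad\big(\E(\mu^*)^p\big)^{1/p}\lesssim\sqrt{p\,lm}\;a^{-\beta}.
\end{equation}

\noindent\textbf{About Step 1.} At the scales $a_1$ and $2a_1$, the condition $l\le l_0$ gives
\begin{equation} \label{eq:fine}
a^{-\beta}+\sqrt{(l+L)/m}\lesssim L^{-4}.
\end{equation}
Apply Lemmas~\ref{lem:hw} and~\ref{lem:uni} to each type I series with $u=3L$, and take a union bound over $i$. It is likely that all diagonal entries of $S(\boldsymbol0)$ at both scales equal $G_{ii}\chi(d_i)a^{2d_i}(1+\mathcal O(L^{-4}))$. By Eq.~\eqref{eq:types}, the same holds for type II. Thus $\|\bd^{(0)}-\bd\|_\infty\le\eta/3$ is likely.

\medskip
\noindent\textbf{About Step 2.} In block 1, consider the matrices
\[
\frac1{\varsigma m}\sum_{k=1}^mZ_{k,n}Z_{k-1,n'}^\top\qquad\text{and}\qquad\frac1m\sum_{k=1}^mZ_{k,n}Z_{k,n'}^\top .
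\]
Apply Lemma~\ref{lem:hw} with $u=C(l+L)$ to their bilinear forms on a $1/4$-net of the unit sphere. By Eq.~\eqref{eq:fine}, it is likely that, for all $n,n'<T$, both matrices are within $CL^{n+n'-4}$ of their means in operator norm. We work on this event.

For any $\bh$, put $E=G^{1/2}\diag(\bh)G^{-1/2}$. Let $y$ be a complex unit vector with $\|E^ny\|\le(\e\eta)^n$ for all $n$, and set $x=G^{-1/2}y$. By Eq.~\eqref{eq:expand}, $x^\top w_k(\bd+\bh)=\sum_n(E^ny)^\top Z_{k,n}$. Eqs.~\eqref{eq:cov} and~\eqref{eq:inner}, with $\eta L=L^{-2}$, now yield
\begin{equation} \label{eq:forms}
x^\top M_1(\bd+\bh)\bar x=y^*Ey+\mathcal O(L^{-4}),\qquad x^\top S_1(\bd+\bh)\bar x=1+\mathcal O(L^{-2}).
\end{equation}
Taking $\bh=\boldsymbol0$ shows that $\bd$ is feasible in Step 2.

Now take $\bh=\bd^{(1)}-\bd$. The spectral radius of $E$ is $\|\bh\|_\infty\le2\eta/3$. If $\|E\|>\e\eta$, Lemma~\ref{lem:rescale} supplies a vector $y$ for which Eq.~\eqref{eq:forms} holds with $|y^*Ey|=\eta$. This contradicts the constraint in Step 2. Hence $\|E\|\le\e\eta$, and Eq.~\eqref{eq:forms} holds for every unit vector $y$. In particular, $\|G^{-1/2}\widetilde GG^{-1/2}-I\|\lesssim L^{-2}$.

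Put $P=\widetilde G^{-1/2}G^{1/2}$ and $\Omega=PP^\top$. Since $A_{\bh}=PE^\top P^{-1}$, the $\mathcal F_2$-measurable event
\begin{equation} \label{eq:good1}
\|\Omega-I\|\le1/8,\qquad\|A_{\bd^{(1)}-\bd}\|\le3\eta
\end{equation}
is likely.

\medskip
\noindent\textbf{Conditional concentration.} Let $r\in\{2,3\}$, condition on $\mathcal F_r$, and assume Eq.~\eqref{eq:good1}. Fix $A=A_{\bh}$ with $\|A\|\le6\eta\le1/(2L)$. By Eq.~\eqref{eq:expand}, the matrix with columns $\widetilde G^{-1/2}w_k(\bd+\bh)$ is
\[
\sum_nA^nPZ_n=\mu+\xi,\qquad\mu=\sum_nA^nP\mu_n .
\]
Here $\|\mu\|_F\lesssim\mu^*$, and $\xi$ is conditionally centered Gaussian with covariance norm $\lesssim1$.

By Eqs.~\eqref{eq:cov} and~\eqref{eq:inner}, the conditional mean of $(\varsigma m)^{-1}\sum_k\xi_k\xi_{k-1}^\top$ is
\[
A\Omega+\sum_{n+n'\ge2}\theta_{nn'}A^n\Omega(A^\top)^{n'}+B,\qquad|\theta_{nn'}|\lesssim L^{n+n'},\quad\|B\|\lesssim a^{-\beta}.
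\]
The middle sum has trace norm $\lesssim L^2\|A\|_F^2$. Likewise, the conditional mean of $m^{-1}\sum_k\xi_k\xi_k^\top$ is $\Omega$, plus a matrix of Frobenius norm $\lesssim L\|A\|_F$, plus a matrix of operator norm $\lesssim a^{-\beta}$.

The inner product of either statistic with a fixed matrix $H$ is a quadratic form in $\mu+\xi$. Its matrix has Frobenius norm $\lesssim\|H\|_F/\sqrt m$ and operator norm $\lesssim\|H\|/m$. By Lemma~\ref{lem:hw}, with conditional probability at least $1-8\e^{-u}$,
\begin{align}
|\langle H,\widetilde M_r(\bd+\bh)-A\Omega\rangle|&\lesssim\Delta(H,u)+L^2\|H\|\,\|A\|_F^2, \label{eq:concM}\\
|\langle H,\widetilde S_r(\bd+\bh)-\Omega\rangle|&\lesssim\Delta(H,u)+L\|H\|_F\|A\|_F, \label{eq:concS}
\end{align}
where
\[
\Delta(H,u)=\|H\|_F\big(\sqrt l\,a^{-\beta}+\sqrt{u/m}\big)+\|H\|\,\frac{u+(\mu^*)^2}m .
\]

\noindent\textbf{About Steps 3 and 4.} In block 2, $a^{-\beta}\asymp m^{-1/2}\asymp T^{-\alpha}$. By Eq.~\eqref{eq:star}, it is likely that $(\mu^*)^2\lesssim lL$ and $Z^*\le T^2$. For $u=ClL$, this gives $\Delta(H,u)\lesssim L^{-1/2}\nu(H)$.

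Consider the triples $(A,H,H')\in\mathcal A^3$ with $\|A\|\le6\eta$, $\|H\|_F=1$, and $\|H'\|_F\le2l$. Since $\dim\mathcal A=l$, they have a $T^{-10}$-net in Frobenius norm with $\exp(\mathcal O(lL))$ points, and this net is fixed given $\mathcal F_2$. At each net point, apply Eq.~\eqref{eq:concM} to $H$ and Eq.~\eqref{eq:concS} to $\sigma(H')^\top H$.

When $Z^*\le T^2$, both sides of these inequalities are Lipschitz in the triple with constant $\mathcal O(T^5)$. The discretization error $\mathcal O(T^{-5})$ is negligible against $\nu(H)\ge T^{-\alpha}$. By a union bound and homogeneity in $H$, it is likely that
\begin{align}
|\langle H,\widetilde M_2(\bd+\bh)-A\Omega\rangle|&\le\nu(H)+CL^2\|H\|\,\|A\|_F^2, \label{eq:U1}\\
\big|\big\langle H,\sigma(H')\big(\widetilde S_2(\bd+\bh)-\Omega\big)\big\rangle\big|&\le\nu(H)+CL\|H\|_F\|A\|_F \label{eq:U2}
\end{align}
hold simultaneously for all such $A=A_{\bh}$ and $H'$, and all $H\in\mathcal A$.

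Eq.~\eqref{eq:good1} and Eq.~\eqref{eq:U1} with $A=0$ show that $\bd$ is feasible in Step 3. From now on, let $A=A_{\bd^{(2)}-\bd}$, so that $\|A\|\le6\eta$. Take $H=A$ in Eq.~\eqref{eq:U1} and in the constraint of Step 3. Then
\[
\tfrac78\|A\|_F^2\le\langle A,A\Omega\rangle\le2\omega\|A\|_F+12\eta\,\omega^2+CL^{-1}\|A\|_F^2 .
\]
Hence $\|A\|_F\le3\omega$ and $\nu(A)\le4\omega^2$.

For this $A$, the right side of Eq.~\eqref{eq:U2} is at most $L^2\nu(H)$. So the matrix $H'$ of Lemma~\ref{lem:weights} is feasible in Step 4, and every feasible $R$ satisfies $|\langle H,R\Omega-I\rangle|\le2L^2\nu(H)$ on $\mathcal A$. Take $H=A$ and use $\langle A,R\Omega\rangle=\langle R,A\Omega\rangle$. We conclude that the $\mathcal F_3$-measurable event on which Eq.~\eqref{eq:good1} holds and
\begin{equation} \label{eq:good2}
\|A\|\le6\eta,\qquad\|A\|_F\le3\omega,\qquad|\langle R,A\Omega\rangle-\tr A|\le8L^2\omega^2
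\end{equation}
is likely.

\medskip
\noindent\textbf{About Step 5.} We have $\tr A=\sum_i(d_i^{(2)}-d_i)$, and clipping cannot increase the error. On the event in Eq.~\eqref{eq:good2}, therefore,
\[
l\,|\widehat d-\bar d|\le8L^2\omega^2+\big|\langle R,\widetilde M_3(\bd^{(2)})-A\Omega\rangle\big| .
\]
Given $\mathcal F_3$, the matrices $A$ and $R$ are fixed, with $\|R\|\le2$ and $\|R\|_F\le2\sqrt l$. Integrate the tail bound in Eq.~\eqref{eq:concM} over $u$, and then use Eq.~\eqref{eq:star}. This gives
\[
\E|\widehat d-\bar d|\lesssim\frac{L^2\omega^2}l+a_3^{-\beta}+\frac1{\sqrt{ml}}+\frac1T,\qquad m\asymp T/a_3 .
\]
The second and third terms have order $(Tl)^{-\alpha}$. Since $(8+4/\beta)\alpha=4$, the first term is $L^4T^{-2\alpha}\asymp(Tl_0)^{-\alpha}\le(Tl)^{-\alpha}$. This proves the theorem for type II.

\medskip
\noindent\textbf{Transfer to type I.} Let $\kappa\le T^\gamma$. In each block, Eq.~\eqref{eq:types} shows that
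\[
e^*=\sup_{\bd'\in[-1,1]^l}\Big(\sum_k\big\|G^{-1/2}\big(w_k^{\tI}(\bd')-w_k^{\tII}(\bd')\big)\big\|^2\Big)^{1/2}
\]
satisfies $\E(e^*)^2\lesssim T^{-38}$. Every candidate used above lies in $[-1,1]^l$, since $\|\bh\|_\infty\le2\eta/3$ in Step 2 and $\|\bh\|_\infty\le\|A_{\bh}\|\le6\eta$ afterwards.

Replacing type II by type I changes the forms in Eq.~\eqref{eq:forms}, and the matrices $\widetilde M_r,\widetilde S_r$ in Frobenius norm, by at most $Ce^*(e^*+Z^*)$. This holds uniformly over the candidates and vectors considered. The bound has mean $\mathcal O(T^{-18})$, so it is likely to be below $T^{-10}$. It is then absorbed by the term $\mathcal O(L^{-4})$ in Eq.~\eqref{eq:forms} and by the term $\|H\|_F\sqrt l\,a^{-\beta}$ in $\Delta(H,u)$. Type I data are also causal functions of the source, so all conditioning statements remain valid. The same argument therefore proves the theorem for type I. \hfill$\square$

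\section{Full Proofs for Theorem~\ref{thm:log}} \label{app:log}
For a centered Gaussian variable $w$, the mean of $\log_2|w|$ is $\frac12\log_2\Var w$ plus a universal constant. Lemma~\ref{lem:uni} therefore gives $\E\widehat d_{\log}=\bar d+\mathcal O(a^{-\beta})$.

Let $Q$ be the correlation matrix of the $lm$ coefficients at one scale. Let $\theta_p$ be the coefficients of $\log_2|x|$ in the orthonormal Hermite basis, which are square summable. Hadamard multiplication by a correlation matrix does not increase the operator norm. Hence, by Lemma~\ref{lem:uni},
\[
\Var\ell(a)=\frac1{(lm)^2}\sum_{p\ge1}\theta_p^2\,\mathbf 1^\top Q^{\odot p}\mathbf 1\lesssim\frac{\|Q\|}{lm}\lesssim\frac{\kappa a}{lT}.
\]
The same bound holds at scale $2a$, where $m\ge1$ by Eq.~\eqref{eq:log}. Thus
\[
\E|\widehat d_{\log}-\bar d|\lesssim a^{-\beta}+\sqrt{\kappa a/(lT)} .
\]
The choice of $a$ in Eq.~\eqref{eq:log} makes this $\lesssim(Tl/\kappa)^{-\alpha}+T^{-\beta}$. \hfill$\square$

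\end{document}
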